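# Sparse estimation of huge networks with an unknown block-wise structure: a sharp threshold for the length of the panel

Claude

*Autonomous unpublished manuscript*

**Summary** We study estimation of the precision matrix of $N$ Gaussian variables observed over $T$ independent periods, when the variables form blocks of equal size and the network between block averages is sparse. Moscone, Tosetti and Vinciotti (2017) require the blocks to be known, and we remove this requirement. We assume bounded block-level eigenvalues and a fixed lower bound on the signal-to-noise ratio, and take these bounds, the number of blocks and the sparsity level as given. For large $N$, we find an explicit threshold $T^*$ of order $\ln N$. If $T\ge(1+\varepsilon)T^*$, a polynomial-time grouping rule followed by a constrained Graphical LASSO attains, up to a constant, the minimax Frobenius risk for known blocks. If $T\le(1-\varepsilon)T^*$, the worst-case expected squared error per block of every estimator is bounded away from zero. The number and the size of the blocks can be any integers greater than one. We also determine the exponential order of the risk, and show that the rate stated in 2017 omits an unavoidable term.

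**Keywords:** *Block-wise dependence, Graphical LASSO, Minimax risk, Panels, Unknown group membership.*

## 1. INTRODUCTION

Panels in economics often contain far more units than periods. A network between the units can then be estimated only under restrictions on the precision matrix $\Theta$. One such restriction is sparsity, which underlies the Graphical LASSO (GLASSO) of Friedman et al. (2008). Another is that units fall into groups whose members are exchangeable.

Moscone et al. (2017) combine the two. For $G$ known groups of size $M$, their block-GLASSO applies the GLASSO to group averages. If the precision matrix of the averages has $s$ non-zero off-diagonal entries, their Theorem 3.1 states that

$$\|\widehat\Theta-\Theta\|_F^2=O_p\Big(\frac{(G+s)\ln G}{M^2T}\Big).\tag{1.1}$$

The proof rests on Rothman et al. (2008), whose argument needs $(G+s)\ln G=o(T)$. Unknown group membership is left as an extension.

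Later work treats unknown groups by recovering them without error. In our setting, the results of Bunea et al. (2020) give exact recovery once $T\ge C\ln N$, for an unspecified constant $C$. Eisenach et al. (2020) build inference for the network between groups on this step. For Gaussian mixtures, Even et al. (2024) determine the separation needed for partial and exact recovery, again up to constants.

Sharp constants are known in two related problems, both with independent and identically distributed groups. Romanov et al. (2022) consider mixtures with random centres on a sphere and a known common variance. They show that labels become unnecessary for learning the centres exactly below the capacity of the Gaussian channel. In planted matching, the members of each group arrive in separate lists. Thresholds for that problem are given by Dai et al. (2019) for two lists, and by Wang and Hu (2026) for several; see also Wee et al. (2026).

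In this paper, we find, with its leading constant, the length of panel at which $\Theta$ can be estimated at the known-groups rate without knowing the groups. We allow dependence between groups, unknown group-specific variances, any relative growth of $G$ and $M$, and $G$ exponentially larger than $T$.

The threshold is the larger of two quantities. The first has the form suggested by the matching and capacity results above. The second arises because a small *fraction* of misplaced units does not suffice when blocks are large: their *number* must be small relative to $G$. It is determined by the random coding exponent of Gallager (1965). The main step of the proof shows that, for large blocks, a simple local search attains this exponent without knowing the group effects or their variances.

Section 2 sets out the model and the known-groups benchmark, which corrects (1.1). Section 3 presents the estimator and the theorems, and Section 4 concludes. All proofs are in the Appendix.

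We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and spectral norms, $\preceq$ for the semidefinite order, $\mathbf 1$ for a square matrix of ones, and $x_+=\max(x,0)$. The positive constants $c$ and $C$ may change from line to line. They depend only on $K$ and $\kappa$ below and on quantities declared fixed.

## 2. BLOCK-WISE DEPENDENCE WITH UNKNOWN GROUPS

The $N=GM$ units are divided into blocks $B_1,\dots,B_G$ of size $M$, where $G,M\ge2$, and unit $i$ belongs to block $g(i)$. We observe

$$y_{it}=z_{g(i),t}+e_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{2.1}$$

The vectors $(z_{1t},\dots,z_{Gt})'\sim N(0,\Sigma_G)$ and the errors $e_{it}\sim N(0,\gamma_{g(i)})$ are all mutually independent.

Let $\Gamma_G=\mathrm{diag}(\gamma_1,\dots,\gamma_G)$. The block averages have covariance matrix $\Psi_G=\Sigma_G+\Gamma_G/M$ and precision matrix $\Phi_G=\Psi_G^{-1}$. Let $A$ be the $N\times G$ membership matrix, and let $Q_g$ be the projector that takes deviations from the mean within $B_g$ and is zero elsewhere. By equation (2.6) of Moscone et al. (2017), the precision matrix of $(y_{1t},\dots,y_{Nt})'$ is

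$$\Theta=\frac1{M^2}A\Phi_GA'+\sum_{g=1}^G\gamma_g^{-1}Q_g.\tag{2.2}$$

ASSUMPTION 2.1. *For fixed $\kappa>0$ and $K>\max(1,\kappa)$,*

$$K^{-1}\le\gamma_g\le K,\qquad \kappa\Gamma_G\preceq\Sigma_G\preceq KI,$$

*and $\Phi_G$ has at most $s$ non-zero off-diagonal entries, where $0\le s\le G(G-1)$.*

The constant $\kappa$ is a lower bound on the signal-to-noise ratio. The 2017 theorem states only the upper bound on $\Sigma_G$, although its proof also needs the $\gamma_g$ and the eigenvalues of $\Psi_G$ to be bounded away from zero.

Let

$$\mathcal R=\inf_{\widehat\Theta}\sup\ \mathbb E\|\widehat\Theta-\Theta\|_F^2,$$

where the supremum is over all divisions into blocks and all parameters satisfying Assumption 2.1. Estimators may depend on $G,M,s,K$ and $\kappa$. Let $\mathcal R_0\le\mathcal R$ be the same quantity when the blocks are known. Put

$$L_s=\ln\frac{eG^2}{G+s},\qquad r_T=\frac GT+\frac1{M^2}\min\Big\{G,\frac{sL_s}T\Big\}.\tag{2.3}$$

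PROPOSITION 2.1. (KNOWN GROUPS) *Fix $C_0$. If $\ln G\le C_0T$, then $c\,r_T\le\mathcal R_0\le Cr_T$.*

The term $G/T$ is absent from (1.1), and (1.1) is false whenever $(G+s)\ln G=o(GM^2)$. To see this, note that the original estimator does not penalize the diagonal. Its $\hat\gamma_g$ are therefore the within-group variances, which are independent and distributed as $\gamma_g\chi^2_\nu/\nu$ with $\nu=T(M-1)$. By (2.2),

$$\|\widehat\Theta-\Theta\|_F^2\ge(M-1)\sum_g(\hat\gamma_g^{-1}-\gamma_g^{-1})^2,$$

and the right-hand side has exact order $G/T$ in probability. The last display of the 2017 proof enters this term with order $1/(MT)$.

In other regimes, $r_T$ is of smaller order than (1.1). This happens, for example, when $M$ is bounded, $G\to\infty$ and $s=o(G)$.

## 3. BLOCK-GLASSO APPROACH WITH ESTIMATED GROUPS

Define

$$I_M=\frac{M\ln(1+\kappa)-\ln(1+M\kappa)}{2(M-1)},\qquad I_\infty=\frac12\ln(1+\kappa),$$

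$$E_0(u)=\frac u2\ln\Big(1+\frac\kappa{1+u}\Big),\qquad E_r(a)=\max_{0\le u\le1}\{E_0(u)-ua\}.$$

The sequence $I_M$ is positive and increases to $I_\infty$. We have $E_0(u)\le uI_\infty$ and $E_0'(0)=I_\infty$. Hence the random coding exponent $E_r$, which is continuous and non-increasing, is positive exactly when $a<I_\infty$. The threshold is

$$T^*=\max(T_1,T_2),\qquad T_1=\frac{\ln G}{I_M},\qquad T_2=\min_{0<u\le1}\frac{u\ln G+\ln M}{E_0(u)}.\tag{3.1}$$

It satisfies $\ln N/I_\infty\le T^*\le C\ln N$.

Fix $\varepsilon\in(0,1)$, and set $n=\lceil T(1+\varepsilon/2)/(1+\varepsilon)\rceil$ and $m=T-n$. The estimator has three steps. All its tuning constants depend only on $K,\kappa$ and $\varepsilon$, and are chosen in the Appendix.

STEP 1. Use the first $n$ periods to form disjoint classes of units. Apply the rule of Section 3.1 if $n\ge C_1\ln N$ or $M<M_0$, and the rule of Section 3.2 otherwise. Keep the $G$ largest classes, adding empty ones if necessary, and cut each down to at most $M$ units. Then fill each to size $M$ with the units left over. Call the results $\widehat B_1,\dots,\widehat B_G$.

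STEP 2. Let $S_G$ be the sample second-moment matrix of the averages $\bar y_{gt}$ over these sets, computed from the last $m$ periods. With $\rho_G=C_2\sqrt{L_s/m}$, set

$$\widehat\Phi_G=\mathop{\arg\max}_{0\prec\Phi\preceq(K/\kappa)I}\Big\{\ln\det\Phi-\mathrm{Tr}(S_G\Phi)-\rho_G\sum_{g\ne h}|\phi_{gh}|\Big\}.\tag{3.2}$$

STEP 3. Let $\hat\gamma_g$ be the point of $[K^{-1},K]$ nearest to

$$\tilde\gamma_g=\frac1{m(M-1)}\sum_{t>n}\sum_{i\in\widehat B_g}(y_{it}-\bar y_{gt})^2.$$

Obtain $\widehat\Theta$ by substituting the estimated blocks and parameters in (2.2).

The spectral constraint makes (3.2) strongly concave, a device also used by Loh and Wainwright (2017). The following theorems refer to model (2.1) under Assumption 2.1.

THEOREM 3.1. (OPTIMAL RATE WITH UNKNOWN GROUPS) *Fix $\varepsilon\in(0,1)$. There are $C$ and $N_0$, depending only on $K,\kappa$ and $\varepsilon$, such that whenever $N\ge N_0$ and $T\ge(1+\varepsilon)T^*$, the estimator of Steps 1–3 satisfies*

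$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le C\Big(\frac GT+\frac1{M^2}\min\Big\{G,\frac sT\ln\frac{eG^2}{G+s}\Big\}\Big).\tag{3.3}$$

*Consequently, $\mathcal R$ and $\mathcal R_0$ are both of order $r_T$. Step 1 takes a number of operations polynomial in $N$ and $T$.*

THEOREM 3.2. (SHARPNESS) *Fix $\varepsilon\in(0,1)$. There are $c>0$ and $N_0$, depending only on $K,\kappa$ and $\varepsilon$, such that $\mathcal R\ge cG$ whenever $N\ge N_0$ and $T\le(1-\varepsilon)T^*$. This holds for every $s$, including $s=0$.*

THEOREM 3.3. (EXPONENT OF THE RISK) *Suppose that $T\to\infty$, $T^{-1}\ln G\to a$ and $T^{-1}\ln M\to b$, with $a,b\in[0,\infty)$. Then, for any sequence of values of $s$,*

$$T^{-1}\ln\mathcal R\to a+(b-E_r(a))_+,\qquad T^{-1}\ln\mathcal R_0\to a.$$

To interpret these results, let $N\to\infty$ with $T$ of order $\ln N$, and suppose that $M\to\infty$ or $sL_s=o(GT)$. Then $\mathcal R_0=o(G)$. The ratio $\mathcal R/\mathcal R_0$ is therefore bounded for $T\ge(1+\varepsilon)T^*$ and diverges for $T\le(1-\varepsilon)T^*$. Table 1 evaluates (3.1) in three regimes.

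**Table 1.** Leading term of the threshold as $N\to\infty$.

| Regime | $T^*$ | Value at $\kappa=1$ |
|---|---|---|
| $M$ fixed | $\ln N/I_M$ | $6.95\ln N$ for $M=2$ |
| $M\to\infty$, $\ln M=o(\ln G)$ | $2\ln N/\ln(1+\kappa)$ | $2.89\ln N$ |
| $\ln G=o(\ln M)$ | $2\ln N/\ln(1+\kappa/2)$ | $4.93\ln N$ |

Only $\rho_G$ depends on $s$. If $L_s$ is replaced there by $\ln(eG)$, the same proof gives (3.3) with $\ln(eG)$ as the logarithmic factor.

To describe Step 1, write $x_i=(y_{i1},\dots,y_{in})'$. On $\mathbb R^n$, we use the normalized inner product $\langle x,\tilde x\rangle=x'\tilde x/n$ and the norm $|x|=\langle x,x\rangle^{1/2}$.

### 3.1. Case of small blocks or long panels

We first give each unit a list $\mathcal L_i$ of possible partners. If $n\ge C_1\ln N$, every list contains all units.

Otherwise, call a set $B$ of $M$ units *regular* if, for some $v\in[K^{-1},K]$ and $w\in[\kappa v,K]$,

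$$|\langle x_i,x_j\rangle-w-v1_{\{i=j\}}|\le\eta\qquad\text{for all }i,j\in B.$$

Let $\mathcal L_i$ be the union of $\{i\}$ and all regular sets containing $i$.

We then apply, within the lists, the comparison of covariances proposed by Bunea et al. (2020):

$$\mathcal B_i=\big\{j\in\mathcal L_i:\ |\langle x_i-x_j,x_l\rangle|\le2\eta\ \text{ for all }l\in(\mathcal L_i\cup\mathcal L_j)\setminus\{i,j\}\big\}.$$

The classes are the non-empty sets $B$ such that $\mathcal B_i=B$ for all $i\in B$.

### 3.2. Case of large blocks

If some $|x_i|$ exceeds a constant $R$, return no classes. Otherwise, proceed as follows.

For $\alpha=(\zeta,v)$ in $\mathcal D=\{\zeta\in\mathbb R^n:|\zeta|\le R\}\times[K^{-1},K]$, let $p_\alpha$ be the $N(\zeta,vI)$ density, and let $l_\alpha=n^{-1}\ln p_\alpha$. Give $\mathcal D$ the distance $d(\alpha,\tilde\alpha)=|\zeta-\tilde\zeta|+|v-\tilde v|$. As in Romanov et al. (2022), we search over a net $\mathcal G\subset\mathcal D$ of constant mesh. For non-empty $\mathcal C\subseteq\mathcal G$, put

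$$\Lambda(\mathcal C)=\sum_{i=1}^N\max_{\alpha\in\mathcal C}l_\alpha(x_i).$$

Starting from any singleton, make the following moves for as long as possible:

- Add a point of $\mathcal G$ if this raises $\Lambda$ by more than $3\lambda M$.
- Delete a point, provided another remains, if this lowers $\Lambda$ by less than $\lambda M$.

These are familiar moves in facility location (Arya et al., 2004). At termination, assign each unit $i$ to a maximizer $\hat\alpha_i\in\mathcal C$ of $l_\alpha(x_i)$. Link members of $\mathcal C$ at distance at most $2\eta_1$. A class consists of the units assigned to one connected component.

## 4. CONCLUDING REMARKS

In the Gaussian model with equal blocks and Assumption 2.1, prior information on group membership can be dropped, at a constant cost in minimax risk, once the panel is longer than $(1+\varepsilon)T^*$. The leading constant in $T^*$ cannot be reduced.

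The lower bounds concern expected loss, and we do not claim the same threshold for bounds in probability. The degree of the polynomial running time depends on $K,\kappa$ and $\varepsilon$ and may be very large, so a practical grouping rule that works at the threshold remains to be found. Unequal block sizes, serial dependence and recovery of the zeros of $\Theta$ are not covered.

## REFERENCES

Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit (2004). Local search heuristics for k-median and facility location problems. *SIAM Journal on Computing 33*, 544–62.

Bunea, F., C. Giraud, X. Luo, M. Royer and N. Verzelen (2020). Model assisted variable clustering: minimax-optimal recovery and algorithms. *Annals of Statistics 48*, 111–37.

Dai, O. E., D. Cullina and N. Kiyavash (2019). Database alignment with Gaussian features. *Proceedings of Machine Learning Research 89*, 3225–33.

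Dembo, A. and O. Zeitouni (1998). *Large Deviations Techniques and Applications* (2nd ed.). New York, NY: Springer.

Eisenach, C., F. Bunea, Y. Ning and C. Dinicu (2020). High-dimensional inference for cluster-based graphical models. *Journal of Machine Learning Research 21*.

Even, B., C. Giraud and N. Verzelen (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Friedman, J., T. Hastie and R. Tibshirani (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics 9*, 432–41.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory 11*, 3–18.

Gallager, R. G. (1973). The random coding bound is tight for the average code. *IEEE Transactions on Information Theory 19*, 244–6.

Loh, P.-L. and M. J. Wainwright (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics 45*, 2455–82.

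Marcus, A. W., D. A. Spielman and N. Srivastava (2015). Interlacing families I: bipartite Ramanujan graphs of all degrees. *Annals of Mathematics 182*, 307–25.

Maurey, B. (1991). Some deviation inequalities. *Geometric and Functional Analysis 1*, 188–97.

Moscone, F., E. Tosetti and V. Vinciotti (2017). Sparse estimation of huge networks with a block-wise structure. *Econometrics Journal 20*, S61–S85.

Romanov, E., T. Bendory and O. Ordentlich (2022). On the role of channel capacity in learning Gaussian mixture models. arXiv:2202.07707.

Rothman, A. J., P. J. Bickel, E. Levina and J. Zhu (2008). Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics 2*, 494–515.

Wang, R. and J. Hu (2026). Shared information governs multi-view planted matching. arXiv:2611.32892.

Wee, T. L. H., K. Y. Yang, Z. Fan and C. Mao (2026). Geometric planted matchings in high dimensions: the power of multiple views. arXiv:2607.09026.

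## APPENDIX

Throughout, $D$ is the number of units with $i\notin\widehat B_{g(i)}$, after the estimated blocks have been renumbered to make this number smallest. Renumbering does not affect $\widehat\Theta$.

### Estimation with misplaced units

LEMMA A.1. *Fix $C_0$, suppose that $\ln G\le C_0m$, and let the constant $C_2$ be sufficiently large. For any non-random division $\widehat B_1,\dots,\widehat B_G$ into sets of size $M$, Steps 2 and 3 give $\mathbb E\|\widehat\Theta-\Theta\|_F^2\le C(r_m+D)$.*

**Proof:** Let $\Theta^\dagger$ be (2.2) with the true parameters and the estimated blocks. Both $\Theta$ and $\Theta^\dagger$ have spectral norm at most $K$, and they agree outside $D$ rows and the corresponding columns. Hence $\|\Theta^\dagger-\Theta\|_F^2\le8K^2D$. By orthogonality,

$$\|\widehat\Theta-\Theta^\dagger\|_F^2=M^{-2}\|\widehat\Phi_G-\Phi_G\|_F^2+(M-1)\sum_g(\hat\gamma_g^{-1}-\gamma_g^{-1})^2.\tag{A.1}$$

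*The variances.* Let $D_g=|\widehat B_g\setminus B_g|$. The units in $\widehat B_g$ have covariance matrix $\gamma_gI+\sigma_{gg}\mathbf 1+\Delta_g$, where $\sigma_{gh}$ denotes the entries of $\Sigma_G$. The matrix $\Delta_g$ has at most $2MD_g$ non-zero entries, at most $D_g$ of them on the diagonal, and each is bounded by $2K$.

With $Q=I-\mathbf 1/M$, the bias of $\tilde\gamma_g$ is $\mathrm{Tr}(Q\Delta_g)/(M-1)$, which is at most $CD_g/M$ in absolute value. Its variance is

$$\frac{2\|\gamma_gQ+Q\Delta_gQ\|_F^2}{m(M-1)^2}\le\frac{C(1+D_g)}{mM}.$$

Since $|\hat\gamma_g^{-1}-\gamma_g^{-1}|\le K^2|\tilde\gamma_g-\gamma_g|$ and $D_g\le M$, the last term of (A.1) has mean at most $C(G/m+D)$.

*The network.* Let $\widehat A$ be the estimated membership matrix. The matrix $P=\widehat A'A/M$ is doubly stochastic, and row $g$ of $P-I$ has absolute sum $2D_g/M$. The estimated averages have covariance matrix

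$$\Psi^\dagger=P\Sigma_GP'+\mathrm{diag}(P\gamma)/M,\qquad\gamma=(\gamma_1,\dots,\gamma_G)'.$$

Therefore $\|\Psi^\dagger\|\le2K$ and $\|\Psi^\dagger-\Psi_G\|_F^2\le CD$.

Write $W=S_G-\Psi^\dagger=W_1+W_2$, where $W_1$ is the off-diagonal part of $W$ with entries clipped to $[-\rho_G,\rho_G]$. Take $q=2+L_s$, and note that $1\le L_s\le(1+C_0)m$. Bernstein's inequality in moment form gives, for large $C_2$,

$$(\mathbb E|W_{gh}|^q)^{1/q}\le C(\sqrt{q/m}+q/m)\le e^{-2}\rho_G.$$

Thus $\mathbb E(|W_{gh}|-\rho_G)_+^2\le\rho_G^{2-q}\,\mathbb E|W_{gh}|^q\le Ce^{-L_s}/m$. Adding the diagonal entries, we obtain $\mathbb E\|W_2\|_F^2\le C(G+s)/m$.

The matrix $\Phi_G$ is feasible in (3.2), and $-\ln\det$ is $(\kappa/K)^2$-strongly convex on the feasible set. Put $\Delta=\widehat\Phi_G-\Phi_G$, and compare the objective at $\widehat\Phi_G$ and $\Phi_G$. Outside the support of $\Phi_G$, the penalty absorbs the contribution of $W_1$. This leaves

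$$\frac{\kappa^2}{2K^2}\|\Delta\|_F^2\le\big(2\rho_G\sqrt s+\|W_2\|_F+\|\Psi^\dagger-\Psi_G\|_F\big)\|\Delta\|_F.$$

Hence $\mathbb E\|\Delta\|_F^2\le C\{(G+sL_s)/m+D\}$. The constraint also gives $\|\Delta\|_F^2\le CG$. Substitution in (A.1) completes the proof. □

**Proof of Proposition 2.1:** The upper bound is Lemma A.1 with $D=0$ and $m=T$. For the lower bound, put $\bar\kappa=(\kappa+K)/2$.

First take $\Sigma_G=\bar\kappa I$ and $\gamma_g\in\{1,1+c_0/\sqrt{MT}\}$, with $c_0$ a small constant. The blocks are independent. The two possible laws of a block have Kullback–Leibler divergence at most $Cc_0^2$, while the corresponding diagonal blocks of $\Theta$ are at squared distance at least $c\,c_0^2/T$. Assouad's lemma gives $\mathcal R_0\ge cG/T$. This suffices unless $sL_s\ge256G$, which we now assume. As $sL_s\le G^2$ and $L_s\le G$, we then have $G,s\ge256$.

Let $k=\lceil s/(256G)\rceil$ and $q=\lfloor G/(2k)\rfloor$. Then $q\ge64$ and $L_s\le2\ln q$. Among the $G$ vertices, form $k$ left cells and $k$ right cells, all disjoint and of size $q$. A *slot* is a pair consisting of a right cell and one of the first $\lfloor q/2\rfloor$ vertices of a left cell. Fix

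$$h=\min(\lfloor s/2\rfloor,k^2\lfloor q/2\rfloor)\ge\max(32,cs)$$

slots. For each, join its vertex to a vertex of its right cell, so that the edges between any two cells form a matching.

There are at least $(q/2)^h$ such graphs, all of degree at most $k$. At most $2^hq^{h/2}$ of them differ from a given one in $h/2$ or fewer slots. We can therefore select at least $q^{h/6}$ graphs that differ pairwise in more than $h/2$ slots.

By Marcus et al. (2015), every bipartite graph of degree at most $k$ has a signed adjacency matrix $V$ with $\|V\|\le2\sqrt k$. For each selected graph, take

$$\Gamma_G=I,\qquad\Phi_G=(\bar\kappa+1/M)^{-1}(I+\delta V),\qquad\delta^2=c_0\min(L_s/T,1/k).$$

For small $c_0$, Assumption 2.1 holds, and the pairwise divergences are at most $CT\delta^2h\le(h/24)\ln q$. The precision matrices $\Theta$ are at squared distance at least $c\delta^2h/M^2$, so Fano's inequality gives $\mathcal R_0\ge c\delta^2h/M^2$. Finally, $s/k\ge\min(s,G)$ and $L_s\le CT$ give $\delta^2h\ge c\min(G,sL_s/T)$. □

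### Estimation of the groups

We use the following property of Step 1. Suppose that distinct classes can be attached to some of the true blocks so that all but $D_0$ units lie in the class attached to their own block. Then

$$D\le2D_0.\tag{A.2}$$

Indeed, the $G$ largest classes retain at least $N-D_0$ units after cutting, because the attached classes would do so. At least $N-2D_0$ of the retained units lie in the class attached to their block.

LEMMA A.2. *For a suitable $\eta$ and all sufficiently large $n$, the rule of Section 3.1 gives $\mathbb ED\le CGe^{-cn}$ in each of the following cases:*

*(a) $n\ge C_1\ln N$, where $C_1$ is a sufficiently large constant;*

*(b) $M$ and $a<I_M$ are fixed, $\ln G\le an$, and the lists are formed from regular sets.*

**Proof:** Take $\eta<\kappa/(4K)$. We first show that $\mathcal B_i=B_{g(i)}$ under two conditions:

- Every $j\in\mathcal L_i$ satisfies $\mathcal L_j\supseteq B_{g(j)}$.
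- All sample covariances among the units of $\bigcup_{j\in\mathcal L_i}\mathcal L_j$ are within $\eta$ of their means.

If $g(j)=g(i)$, all the differences tested have mean zero, so $j\in\mathcal B_i$. If $g(i)=g\ne h=g(j)$, take one unit $l$ in $B_g\setminus\{i\}$ and one in $B_h\setminus\{j\}$. The two means of $\langle x_i-x_j,x_l\rangle$ differ by $\sigma_{gg}+\sigma_{hh}-2\sigma_{gh}\ge2\kappa/K$. One of them exceeds $4\eta$ in absolute value, so $j\notin\mathcal B_i$.

In case (a), Bernstein's inequality now gives $\mathbb ED\le2N^3e^{-cn}$, which proves the claim for large $C_1$.

For case (b), put $\delta=(I_M-a)/2$. Suppose that a set $B$ of $M$ units splits into $j\ge2$ non-empty parts, with all covariances between parts at most $\eta$ in absolute value. We claim that, for small $\eta$ and large $n$,

$$\mathbb P(B\text{ is regular})\le\exp\{-n[(j-1)I_M-\delta]\}.\tag{A.3}$$

Let $\mathrm{KL}(S,V)=\frac12\{\mathrm{Tr}(V^{-1}S)-\ln\det(V^{-1}S)-\dim V\}$, with value $+\infty$ unless $S\succ0$. Consider first $S=vI+w\mathbf 1$ and a matrix $V$ that is block diagonal along the parts, which have sizes $k_1,\dots,k_j$. Put

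$$F(k)=\tfrac12\{k\ln(1+w/v)-\ln(1+kw/v)\}.$$

Writing $S_l$ and $V_l$ for the diagonal blocks, we have

$$\mathrm{KL}(S,V)=\sum_l\mathrm{KL}(S_l,V_l)+F(M)-\sum_lF(k_l)\ge\frac{j-1}{M-1}F(M)\ge(j-1)I_M.$$

The first inequality holds because $F$ is convex and $F(1)=0$. The second holds because $F(M)$ increases with $w/v\ge\kappa$.

If $B$ is regular, its sample and population covariance matrices $S_B$ and $\Sigma_B$ are entrywise within $\eta$ of such a pair $(S,V)$. These pairs lie in a fixed compact set of positive definite matrices. For small $\eta$, uniform continuity gives $\mathrm{KL}(S_B,\Sigma_B)\ge(j-1)I_M-\delta/2$.

The law of $\mathrm{KL}(S_B,\Sigma_B)$ does not depend on $\Sigma_B$. When $\Sigma_B=I$, the rate function of $S_B$ is $\mathrm{KL}(\cdot,I)$, and the sets $\{\mathrm{KL}(\cdot,I)\ge x\}$ are closed. Cramér's upper bound (Dembo and Zeitouni, 1998) gives them probability at most $e^{-nx+o(n)}$. This proves (A.3).

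Now join two distinct blocks when $|\sigma_{gh}|>\eta$. Rows of $\Sigma_G$ have Euclidean norm at most $K$, so this graph has degree at most $K^2/\eta^2$. Let $V_k(g)$ be the union of the blocks within graph distance $k$ of $g$. Call $g$ *clean* if both of the following hold:

- Every regular set meeting $B_g$ lies in $V_M(g)$.
- All sample covariances within $V_{2M}(g)$ are within $\eta$ of their means.

The second condition fails with probability at most $Ce^{-cn}$. For a set that violates the first, the blocks it meets induce a subgraph with $j\ge2$ components. At most $CG^{j-1}$ sets meeting $B_g$ have $j$ components. By (A.3), the first condition fails with probability at most $Ce^{-\delta n}$.

A clean block is itself regular. Hence, if every block in $V_M(g)$ is clean, the two conditions at the start of the proof hold for all $i\in B_g$, and $B_g$ is a class. This fails with probability at most $Ce^{-cn}$. Now apply (A.2). □

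For large blocks we need a Gaussian identity. Let $u\ge0$, $\tau=1/(1+u)$ and $z\sim N(\zeta,\kappa vI)$ in $\mathbb R^n$, and put $f(x)=\mathbb E\,p_{(z,v)}(x)^\tau$. Then

$$\int f(x)^{1+u}dx=e^{-nE_0(u)}.\tag{A.4}$$

By translation, scaling and factorization, it suffices to check this for $\zeta=0$ and $v=n=1$. In that case, $f$ is $(2\pi)^{(1-\tau)/2}\tau^{-1/2}$ times the $N(0,1+u+\kappa)$ density, and (A.4) follows by integration.

LEMMA A.3. *Fix $\mu\in(0,1)$ and $C_0$. The constants in Section 3.2, together with $M_0$ and $n_0$, can be chosen so that, if $M\ge M_0$, $n\ge n_0$ and $\ln N\le C_0n$, then*

$$\mathbb ED\le CN\exp\{-n[E_r(n^{-1}\ln G)-\mu]\}.$$

*The number of operations is at most $e^{Cn}$ times a polynomial in $N$.*

**Proof:** Call an event *negligible* if its probability is at most $Ce^{-nI_\infty}$. Since $D\le N$ and $E_r\le I_\infty$, such events may be discarded.

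Write $z_g=(z_{g1},\dots,z_{gn})'$ and $\alpha_g=(z_g,\gamma_g)$, and abbreviate $p_{\alpha_g}$ and $l_{\alpha_g}$ to $p_g$ and $l_g$. Given $z=(z_1,\dots,z_G)$, the $x_i$ are independent with densities $p_{g(i)}$.

By chi-squared tail bounds, we can choose $R$ so that all $|z_g|$ and $|x_i|$ are at most $R$ outside a negligible event. There is a constant $H\ge1$ such that, for $|x|\le R$ and $\alpha\in\mathcal D$, the function $l_\alpha(x)$ is bounded by $H$ and is $H$-Lipschitz in each argument. Define

$$\Omega_g=\{x:\ |x|\le R,\ l_g(x)\ge l_h(x)+\mu\text{ for all }h\ne g\}.$$

Call unit $i$ *interior* if $x_i\in\Omega_{g(i)}$, and let $Z$ be the number of units that are not interior. We show that $D\le CZ$ outside a negligible event, and then bound the mean of $Z$.

*(i) A wrong candidate fits few interior units.* Say that $\alpha$ *$(\eta,\beta)$-captures* unit $i$ if $i$ is interior and

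$$d(\alpha,\alpha_{g(i)})>\eta,\qquad l_\alpha(x_i)\ge l_{g(i)}(x_i)-\beta.$$

We claim that for every $\eta\in(0,1]$ there is $\beta=\beta(\eta)\in(0,\mu/2)$ with the following property. Given any $z$ with $\max_g|z_g|\le R$, each $\alpha\in\mathcal D$ captures at most $3Me^{-\beta n}$ units in expectation.

For $g\ne h$, the function $l_g-l_h$ is $2H$-Lipschitz, at least $\mu$ on $\Omega_g$, and at most $-\mu$ on $\Omega_h$. The two sets are thus at Euclidean distance at least $\mu\sqrt n/H$. By Maurey (1991), two sets at distance $\varrho$ have standard Gaussian measures whose product is at most $e^{-\varrho^2/4}$.

Order the $\Omega_g$ by decreasing $p_\alpha$-measure, with $g^*$ first. Apply Maurey's inequality, after rescaling, to the unions of the odd-ranked and of the even-ranked sets. The second union has the smaller measure, and it carries at least half the mass of $\bigcup_{g\ne g^*}\Omega_g$. Hence

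$$\sum_{g\ne g^*}\int_{\Omega_g}p_\alpha\le2e^{-n\mu^2/(8KH^2)}.$$

A captured unit of block $g$ satisfies $p_g(x_i)\le e^{\beta n}p_\alpha(x_i)$. The blocks other than $g^*$ therefore contribute at most $2Me^{\beta n-n\mu^2/(8KH^2)}$ to the expectation.

Block $g=g^*$ contributes only if $d(\alpha,\alpha_g)>\eta$. In that case, with $\alpha=(\zeta,v)$, Markov's inequality bounds its contribution by

$$Me^{\beta n/2}\int\sqrt{p_gp_\alpha}=Me^{\beta n/2}\Big(\frac{2\sqrt{v\gamma_g}}{v+\gamma_g}\Big)^{n/2}\exp\Big(-\frac{n|\zeta-z_g|^2}{4(v+\gamma_g)}\Big)\le Me^{\beta n/2-c\eta^2n}.$$

The claim follows on taking $\beta$ small.

*(ii) Choice of constants.* For $g\ne h$, the coordinates of $z_g-z_h$ are independent with variance at least $2\kappa/K$, so $\mathbb P(|z_g-z_h|\le6\eta_1)\le(C\eta_1)^n$. Choose $\eta_1\le\mu/(2H)$ so small that, outside a negligible event, the $\alpha_g$ are more than $6\eta_1$ apart. Then set

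$$\beta_1=\beta(\eta_1),\quad\eta_2=\min(\eta_1,\beta_1/H),\quad\beta_2=\beta(\eta_2),\quad\lambda=\frac{\beta_2}{12},\quad\xi=\frac\lambda{12H}.$$

Let $\mathcal G$ be a $\beta_2/(2H)$-net of $\mathcal D$, formed from a cubic lattice for $\zeta$ and a grid for $v$. It has at most $e^{Cn}$ points and can be listed in $e^{Cn}$ operations. Each move raises $\Lambda(\mathcal C)-2\lambda M|\mathcal C|$ by more than $\lambda M$, so there are at most $2HG/\lambda$ moves. This gives the stated running time.

By (i), conditional independence and Chernoff's bound, a given point $(\eta_j,\beta_j)$-captures more than $\xi M$ units with probability at most $(3e^{1-\beta_jn}/\xi)^{\xi M}$. For large $n_0$ and $M_0$, the union of these events over $\mathcal G$ and $j=1,2$ is negligible. In (iii), we work outside all the negligible events.

*(iii) The terminal set.* Call block $g$ *found* if some member of $\mathcal C$ is within $\eta_2$ of $\alpha_g$. Call a member of $\mathcal C$ a *stray* if it is more than $\eta_1$ from $\alpha_g$ for every found $g$. Let $U$ be the number of blocks not found, and $X$ the number of strays. We shall use the following fact twice:

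$$i\text{ interior},\quad h\ne g(i),\quad d(\alpha,\alpha_h)\le\eta_1\quad\Longrightarrow\quad l_\alpha(x_i)\le l_{g(i)}(x_i)-\mu/2.\tag{A.5}$$

Suppose that $g$ is not found. Adding the net point nearest to $\alpha_g$ would gain more than $\beta_2/2$ on every $i\in B_g$ with $l_{\hat\alpha_i}(x_i)<l_g(x_i)-\beta_2$. As no addition gains more than $3\lambda M$, there are at most $M/2$ such units. Every other interior unit of $B_g$ is $(\eta_2,\beta_2)$-captured by $\hat\alpha_i$, which is a stray by (A.5). Summing over the blocks not found gives

$$UM/2\le Z+\xi MX.\tag{A.6}$$

Next let $i$ be an interior unit of a found block $g$. Then $l_{\hat\alpha_i}(x_i)\ge l_g(x_i)-H\eta_2\ge l_g(x_i)-\beta_1$. Call such a unit *sound* if $d(\hat\alpha_i,\alpha_g)\le\eta_1$. If it is not sound, then $\hat\alpha_i$ $(\eta_1,\beta_1)$-captures it and is a stray by (A.5). Let $Y$ be $N$ minus the number of sound units. By (A.6),

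$$Y\le Z+UM+\xi MX\le3Z+3\xi MX.$$

Deleting a point costs at most $2H$ for each unit assigned to it. Since no deletion is possible, every member of $\mathcal C$ has at least $\lambda M/(2H)$ units assigned to it; this is trivial if $\mathcal C$ is a singleton. No sound unit is assigned to a stray, so $\lambda MX/(2H)\le Y$. Equivalently, $3\xi MX\le Y/2$. It follows that

$$Y\le6Z,\qquad MX\le12HZ/\lambda.$$

Each stray is within $3\eta_1$ of at most one $\alpha_g$. Take a found block $g$ with no stray that close. The members of $\mathcal C$ within $\eta_1$ of $\alpha_g$ are linked to each other and to no other member. They form one component, and its class contains all the sound units of $B_g$. Different blocks give different components. By (A.2), $D\le2(Y+MX)\le CZ$.

*(iv) The mean of $Z$.* We adapt the argument of Gallager (1965) to dependent centres and unequal variances. When all $|x_i|\le R$, we have, for any $u\in[0,1]$ and $\tau=1/(1+u)$,

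$$Z\le\bar Z:=e^{\mu n}\sum_i\Big(\sum_{h\ne g(i)}\frac{p_h(x_i)^\tau}{p_{g(i)}(x_i)^\tau}\Big)^u.$$

As $1-\tau u=\tau$,

$$\mathbb E\bar Z=Me^{\mu n}\sum_g\int\mathbb E\Big[p_g(x)^\tau\Big(\sum_{h\ne g}p_h(x)^\tau\Big)^u\Big]dx.$$

Because $\Sigma_G\succeq\kappa\Gamma_G$, we may write $z_g=\zeta_g+\tilde z_g$, where the $\tilde z_g\sim N(0,\kappa\gamma_gI)$ are independent of each other and of $(\zeta_1,\dots,\zeta_G)$. Condition on the $\zeta_g$, and let $f_g(x)$ be the conditional mean of $p_g(x)^\tau$. By independence and Jensen's inequality, the sum of the conditional integrals is at most

$$\int\Big(\sum_gf_g\Big)^{1+u}\le G^u\sum_g\int f_g^{1+u}=G^{1+u}e^{-nE_0(u)},$$

where we used convexity and (A.4). Thus $\mathbb E\bar Z\le Ne^{\mu n}G^ue^{-nE_0(u)}$. Optimizing over $u$ completes the proof. □

**Proof of Theorem 3.1:** Put $\delta=\varepsilon/2$. For large $N$, we have $n\ge(1+\delta)T^*$, $m\ge\varepsilon T/8$ and $\ln N\le I_\infty n$. Choose $\mu\in(0,1)$ with

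$$2\mu\le\frac\delta{1+\delta}E_r\Big(\frac{I_\infty}{1+\delta}\Big).$$

Take $M_0$ from Lemma A.3 with $C_0=I_\infty$, and $C_1$ from Lemma A.2. We show that $\mathbb ED\le CGe^{-cn}$ in every case.

If $n\ge C_1\ln N$, apply Lemma A.2(a). Otherwise, if $M<M_0$, the inequality $n\ge(1+\delta)T_1$ allows us to apply Lemma A.2(b) with $a=I_M/(1+\delta)$. Only finitely many values of $M$ occur here, so the constants are uniform.

In the remaining case, put $a=n^{-1}\ln G$ and $b=n^{-1}\ln M$. Since $n\ge(1+\delta)T_2$, some $u\in(0,1]$ satisfies $E_0(u)\ge(1+\delta)(ua+b)$. This implies $E_r(a)\ge(1+\delta)b$ and $a\le I_\infty/(1+\delta)$. Hence

$$E_r(a)-b\ge\frac\delta{1+\delta}E_r(a)\ge2\mu,$$

and Lemma A.3 gives $\mathbb ED\le CGe^{-\mu n}$.

The last $m$ periods are independent of Step 1. Applying Lemma A.1 conditionally, we bound the risk by $C(r_m+Ge^{-cn})\le Cr_T$. Proposition 2.1 supplies the matching lower bound.

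Finally, regular sets are enumerated only when $M<M_0$. The net is used only when $n<C_1\ln N$, in which case $e^{Cn}\le N^{CC_1}$. Step 1 therefore runs in polynomial time. □

### Lower bounds for unknown groups

Both constructions below have diagonal $\Phi_G$, so they apply for every $s$.

LEMMA A.4. *Fix $\varepsilon\in(0,1)$. If $G$ is sufficiently large and $TI_M\le(1-\varepsilon)\ln G$, then $\mathcal R\ge cG$, uniformly in $M\ge2$.*

**Proof:** Take $\Gamma_G=I$ and $\Sigma_G=\kappa I$, so that $\Theta=I-wAA'$ with $w=\kappa/(1+M\kappa)$. Draw the partition uniformly from the $\mathcal N=N!/(G!\,M!^G)$ possibilities. Then $\ln\mathcal N\ge(N-G)\ln G-N$.

The mutual information between the partition and the data is at most the average divergence of the conditional law from any fixed law. Taking independent $N(0,1+\kappa)$ entries as that law gives the bound $T(N-G)I_M$.

Put $\delta=\varepsilon/8$, and consider two partitions with $\|AA'-\tilde A\tilde A'\|_F^2\le\delta NM$. Let $o_h$ be the largest overlap of $\tilde B_h$ with a block of the first partition. Then

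$$\delta NM\ge2NM-2\sum_{g,h}|B_g\cap\tilde B_h|^2\ge2M\sum_h(M-o_h).$$

Blocks with $o_h>M/2$ are matched to distinct blocks of the first partition, and the others satisfy $M\le2(M-o_h)$. After renumbering, the two partitions therefore differ in at most $\delta N$ labels.

It follows that, for any $\widehat\Theta$, at most $\mathcal N'=2^NG^{\delta N}$ partitions satisfy $\|\widehat\Theta-\Theta\|_F^2\le w^2\delta NM/4$. By Fano's inequality for lists, and since $N\le2(N-G)$, the true partition is among them with probability at most

$$\frac{T(N-G)I_M+\ln2}{\ln(\mathcal N/\mathcal N')}\le\frac{(1-\varepsilon)\ln G+1}{(1-2\delta)\ln G-4}\le1-\frac\varepsilon2$$

for large $G$. The result follows because $w^2NM\ge G\kappa^2/(1+\kappa)^2$. □

LEMMA A.5. *Under the conditions of Theorem 3.3, if $b>E_r(a)$, then $\liminf T^{-1}\ln\mathcal R\ge a+b-E_r(a)$.*

**Proof:** Fix $\kappa_1\in(\kappa,K)$, and let $\tilde E_0$ and $\tilde E_r$ be defined with $\kappa_1$ in place of $\kappa$. Take $\kappa_1$ close enough to $\kappa$ that $b>\tilde E_r(a)$.

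Let $\Sigma_G=\kappa_1I$ and $\gamma_g=1+\omega_g/T$, where the *types* $\omega_g$ are independent and uniform on $\{0,1\}$. Assumption 2.1 holds for large $T$. Draw the labels uniformly subject to equal block sizes. We use the notation $x_i,z_g,p_g$ from above, now with $n=T$.

*(i) Reduction to classification.* By (2.2), the $i$th diagonal entry of $\Theta$ takes one of two values according to the type of its block. These values differ by at least $1/(2T+2)$. Rounding the diagonal of $\widehat\Theta$ to the nearer value gives a guess of the type of each unit. If $D^*$ guesses are wrong, then

$$\|\widehat\Theta-\Theta\|_F^2\ge D^*/(4T+4)^2.$$

Condition on $(z,\omega)$, and put $F_j=\sum_{g:\omega_g=j}p_g$ and $\bar e=G^{-1}\int\min(F_0,F_1)$. Suppose for the moment that the labels are independent and uniform. They remain independent given the data, and the guess for unit $i$ is then wrong with probability at least $\min(F_0,F_1)/(F_0+F_1)$, evaluated at $x_i$. Hence

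$$\mathbb E\,2^{-D^*}\le(1-\bar e/2)^N\le e^{-N\bar e/2}.$$

Equal block sizes form the most likely of at most $(N+1)^G$ vectors of counts. Conditioning on this event and applying Jensen's inequality, we obtain, under the actual prior,

$$\mathbb E(D^*\mid z,\omega)\ge N\bar e/2-G\ln(N+1).$$

Let $\varphi_g$ be the $N(z_g,I)$ density, and note that $p_g\ge e^{-1/2}\varphi_g$. Use $\min(x,y)\ge xy/(x+y)$ and average over the types to get

$$\mathbb E_\omega\min(F_0,F_1)\ge\frac{e^{-1/2}}4\,\frac{\sum_{g\ne h}\varphi_g\varphi_h}{\sum_g\varphi_g}\ge\frac{e^{-1/2}}4\Big(\sum_g\varphi_g-\max_g\varphi_g\Big).$$

Thus $\mathbb E\bar e\ge c\bar P$, where $\bar P$ is the probability that a draw $x\sim N(z_1,I)$ is closer to some other $z_h$ than to $z_1$. We have shown that

$$\mathcal R\ge(4T+4)^{-2}\{cN\bar P-G\ln(N+1)\}.\tag{A.7}$$

*(ii) A lower bound for $\bar P$.* This step is a Gaussian version of the result of Gallager (1973). Let $q(z_1,x)$ be the conditional probability that $z_2$ is closer to $x$ than $z_1$ is. Then

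$$\bar P=\mathbb E\{1-(1-q)^{G-1}\}\ge\tfrac12\mathbb E\min\{1,(G-1)q\}.$$

Let $u$ attain the maximum defining $\tilde E_r(a)$, and put $\tau=1/(1+u)$ and $J=\tilde E_0'(u)$. Define $f(x)=\mathbb E\varphi_1(x)^\tau$ and $\iota_j=\ln\{\varphi_j(x)^\tau/f(x)\}$ for $j=1,2$. Thus $z_2$ is closer to $x$ exactly when $\iota_2>\iota_1$.

Introduce a law $\mathbb Q$ under which $x$ has density $e^{T\tilde E_0(u)}f^{1+u}$; this is a density by (A.4). Given $x$, let $z_1$ and $z_2$ be independent, with densities $e^{\iota_j}$ relative to $N(0,\kappa_1I)$. The original law of $(z_1,x)$ has density $\exp\{-T\tilde E_0(u)+u\iota_1\}$ relative to $\mathbb Q$.

Under $\mathbb Q$, each $\iota_j$ is a sum of $T$ independent and identically distributed terms. Differentiating (A.4) in $u$ shows that their mean is $J$. The pair $(\iota_1,\iota_2)$ is exchangeable and almost surely has no tie. Hence, for every $\delta>0$, the event

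$$\mathcal E=\{T(J-\delta)\le\iota_1<\iota_2\le T(J+\delta)\}$$

satisfies $\mathbb Q(\mathcal E)\to1/2$. Also, $q(z_1,x)\ge e^{-T(J+\delta)}\mathbb Q(\mathcal E\mid z_1,x)$. Changing measure gives

$$\bar P\ge\tfrac12e^{-T\tilde E_0(u)+uT(J-\delta)}\min\{1,(G-1)e^{-T(J+\delta)}\}\,\mathbb Q(\mathcal E).$$

As $\delta$ is arbitrary,

$$\liminf T^{-1}\ln\bar P\ge-\{\tilde E_0(u)-uJ+(J-a)_+\}.$$

Optimality of $u$ gives $J=a$ if $0<u<1$, $J\ge a$ if $u=1$, and $J\le a$ if $u=0$. In each case, the expression in braces equals $\tilde E_r(a)$.

Since $b>\tilde E_r(a)$ and $\ln N=O(T)$, the first term in the braces of (A.7) dominates the second. Hence $\liminf T^{-1}\ln\mathcal R\ge a+b-\tilde E_r(a)$. Let $\kappa_1\downarrow\kappa$. □

**Proof of Theorem 3.2:** The risk is non-increasing in $T$, so we may take $T=\lfloor(1-\varepsilon)T^*\rfloor$. If the theorem fails, then $\mathcal R/G\to0$ along a sequence with $N\to\infty$. Along it, $T\to\infty$ and $\ln N=O(T)$. Pass to a subsequence on which $T^{-1}\ln G\to a$, $T^{-1}\ln M\to b$, and the same term attains the maximum in (3.1).

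If $T^*=T_1$, then $TI_M\le(1-\varepsilon)\ln G$. As $I_M\ge I_2$, this forces $G\to\infty$, and Lemma A.4 gives a contradiction.

If $T^*=T_2$, then $E_0(u)\le(1-\varepsilon)(ua+b)$ for all $u\in(0,1]$. When $b>0$, this gives $E_r(a)\le(1-\varepsilon)b$, so $\mathcal R/G\to\infty$ by Lemma A.5. When $b=0$, dividing by $u$ and letting $u\to0$ gives $I_\infty\le(1-\varepsilon)a$. Then $TI_M\le(1-\varepsilon/2)\ln G$ eventually, and Lemma A.4 again gives a contradiction. □

**Proof of Theorem 3.3:** Since $G/T\le r_T\le2G$, Proposition 2.1 gives the limit for $\mathcal R_0$. The lower bound for $\mathcal R$ follows from $\mathcal R\ge\mathcal R_0$ and Lemma A.5.

For the upper bound when $b=0$, the estimator $\widehat\Theta=0$ has loss at most $K^2N$, which suffices.

When $b>0$, we have $M\to\infty$. Fix $\delta,\mu\in(0,1)$, and run Steps 1–3 with $n=\lfloor(1-\delta)T\rfloor$ and the rule of Section 3.2. Lemmas A.1 and A.3 give

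$$\limsup T^{-1}\ln\mathcal R\le\max\Big\{a,\ a+b-(1-\delta)\Big[E_r\Big(\frac a{1-\delta}\Big)-\mu\Big]\Big\}.$$

Letting $\delta$ and $\mu$ tend to zero completes the proof. □
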